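# A Short Proof of the Chen–Chen–Kanzow Theorem on Strict Feasibility and Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Chen and Kanzow showed that three properties of a monotone complementarity problem are equivalent: its solution set is nonempty and bounded, it is strictly feasible, and its penalized Fischer–Burmeister merit function has bounded level sets. They also showed that the first property implies the second for P₀-functions. This implication is the difficult one, and it is usually obtained from a stability theorem based on degree theory or the mountain pass theorem. We derive it from one fixed point of an explicit map on a simplex. The full equivalence then has a short proof whose only nonelementary ingredient is Brouwer's theorem. Both results are proved for continuous mappings.

**Key Words:** Nonlinear complementarity problem, P₀-function, strict feasibility, level sets.

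## 1 Introduction

Consider a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ and its complementarity problem NCP($F$),

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

For a fixed $\lambda\in(0,1)$, Chen, Chen and Kanzow [1] studied the penalized Fischer–Burmeister function

$$\phi_\lambda(a,b)=\lambda\bigl(a+b-\sqrt{a^2+b^2}\bigr)+(1-\lambda)a_+b_+ ,$$

together with the merit function and level sets

$$\Psi_\lambda(x)=\frac12\sum_{i=1}^n\phi_\lambda(x_i,F_i(x))^2,\qquad \mathcal L(c)=\{x\in\mathbb R^n\mid \Psi_\lambda(x)\le c\}.$$

Their analysis, carried out for continuously differentiable $F$, culminates in the following theorem [1, Proposition 10 and Corollary 11].

> If $F$ is a P₀-function and the solution set of NCP($F$) is nonempty and bounded, then a strictly feasible point exists. If $F$ is monotone, the converse holds as well, and both properties are equivalent to the boundedness of all the sets $\mathcal L(c)$.

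The established route to the first assertion is through stability. One shows that a P₀ problem with a nonempty bounded solution set remains solvable under small perturbations, and then solves the problem with every $F_i$ lowered by a small $\varepsilon>0$. Facchinei [2] proves stability using degree theory and the mountain pass theorem. Ravindran and Gowda [11], who obtained the assertion independently for continuous $F$, use the degree theory of weakly univalent maps.

Strict feasibility requires only one value of $\varepsilon$, and we let a fixed point choose it. Given a solution $x^*$, we work on a large simplex and add to $F(x)$ the least nonnegative multiple of $x-x^*$ that makes the inner product with $x$ nonnegative. Brouwer's theorem gives an equilibrium of the corrected map. At that point the P₀ inequality forces the correction to vanish, so the point either solves NCP($F$) or satisfies $F(x)>0$. The argument needs no homotopy, smoothing, passage to a limit, or theory of regularized problems.

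Section 2 proves the whole theorem for continuous $F$. Section 3, which is not needed for that proof, recovers the level set result and the error bound of [1] for uniform P-functions. The only result quoted without proof is Brouwer's theorem: every continuous map of a compact simplex into itself has a fixed point.

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. These operations, and inequalities between vectors, are understood componentwise. The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, and

$$\Delta_r=\{x\in\mathbb R^n\mid x\ge0,\ e^Tx=r\}\qquad(r>0).$$

A point $x$ is *strictly feasible* if $x>0$ and $F(x)>0$. The map $F$ is *monotone* if $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$. It is a *P₀-function* if for all $x\ne y$ there is an index $i$ with

$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)(F_i(x)-F_i(y))\ge0 .$$

Every monotone map is a P₀-function.

## 2 Level Sets and Strict Feasibility

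We begin with the scalar function. It clearly vanishes when $a,b\ge0$ and $ab=0$, so every solution of NCP($F$) lies in $\mathcal L(0)$. Put $\kappa=\max\{2/\lambda,\,1/(1-\lambda)\}$.

**Proposition 1** *The following estimates hold.*

1. *For all $a,b\in\mathbb R$, both $|\min\{a,b\}|$ and $a_+b_+$ are at most $\kappa|\phi_\lambda(a,b)|$.*
2. *If $a\ge0\ge b$, then $|\phi_\lambda(a,b)|\le2|b|$.*

*Proof.* For part 1, assume by symmetry that $a\le b$. If $a<0$, then $a_+b_+=0$, and $\sqrt{a^2+b^2}\ge b$ gives $\phi_\lambda(a,b)\le\lambda a<0$. If $a\ge0$, then $\sqrt{a^2+b^2}\le b+a/2$, so $\phi_\lambda(a,b)\ge\lambda a/2+(1-\lambda)ab$.

Part 2 follows from $a_+b_+=0$ and $a\le\sqrt{a^2+b^2}\le a-b$. ∎

The next lemma is classical. It is the Hartman–Stampacchia theorem [4] for a simplex, and we include a proof using Nash's map [9].

**Lemma 2** *Let $r>0$.*

1. *For every continuous $H:\Delta_r\to\mathbb R^n$ there is an $x\in\Delta_r$ such that*
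$$H(x)\ge\frac{x^TH(x)}{r}\,e .$$
2. *For every continuous $F:\mathbb R^n\to\mathbb R^n$ there are $x\ge0$ and $t\le0$ such that*
$$e^Tx\le r,\qquad F(x)\ge te,\qquad x^TF(x)=tr,\qquad x_iF_i(x)\le0\ \text{ for all }i.$$
*If $e^Tx<r$, then this $x$ solves NCP($F$).*

*Proof.* For part 1, define

$$t(x)=\frac{x^TH(x)}r,\qquad g(x)=\bigl(t(x)e-H(x)\bigr)_+,\qquad T(x)=r\,\frac{x+g(x)}{r+e^Tg(x)} .$$

The map $T$ is continuous and sends $\Delta_r$ into itself. At a fixed point $x$ we have

$$r\,g(x)=\bigl(e^Tg(x)\bigr)\,x .$$

The number $t(x)$ is a weighted mean of those $H_i(x)$ for which $x_i>0$. Hence some index has $x_i>0$ and $g_i(x)=0$. The displayed equation then gives $e^Tg(x)=0$, so $g(x)=0$, as required.

For part 2, apply part 1 in $\mathbb R^{n+1}$ to the map $(x,x_0)\mapsto(F(x),0)$. We obtain $x\ge0$ with $e^Tx\le r$ such that $t=x^TF(x)/r$ satisfies $F(x)\ge te$ and $t\le0$. In the identity

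$$\sum_{i=1}^n x_i(F_i(x)-t)+(-t)(r-e^Tx)=0$$

every term is nonnegative, so every term vanishes. Thus $x_iF_i(x)=tx_i\le0$. If $e^Tx<r$, then $t=0$ and $x$ is a solution. ∎

These two statements settle the implications that involve level sets. The first part below is the usual monotonicity estimate against a strictly feasible point. The second is a truncation argument of the kind familiar from existence theory; compare [8].

**Proposition 3** *Let $F$ be continuous and monotone.*

1. *If a strictly feasible point exists, then $\mathcal L(c)$ is compact for every $c\ge0$.*
2. *If $\mathcal L(c_0)$ is bounded for $c_0=2n\|F(0)\|^2$, then the solution set of NCP($F$) is nonempty and bounded.*

*Proof.* For part 1, let $\hat x$ be strictly feasible, let $x\in\mathcal L(c)$, and put $M=\kappa\sqrt{2c}$. Proposition 1 and the inequality $ab\le a_+b_++a_-b_-$ give

$$x\ge-Me,\qquad F(x)\ge-Me,\qquad x^TF(x)\le n(M+M^2).$$

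By monotonicity,

$$x^TF(\hat x)\le x^TF(x)-\hat x^TF(x)+\hat x^TF(\hat x)\le n(M+M^2)+Me^T\hat x+\hat x^TF(\hat x).$$

Since $F(\hat x)>0$ and $x\ge-Me$, this bounds every coordinate of $x$. The set $\mathcal L(c)$ is closed by continuity.

For part 2, choose $r>0$ such that $e^Ty<r$ for all $y\in\mathcal L(c_0)$, and take $x$ and $t$ from Lemma 2(2). Monotonicity gives

$$tr=x^TF(x)\ge x^TF(0)\ge-r\|F(0)\|,$$

so $|t|\le\|F(0)\|$. If $F_i(x)>0$, then $x_i=0$ and $\phi_\lambda(x_i,F_i(x))=0$. Otherwise $t\le F_i(x)\le0$, and Proposition 1(2) gives $|\phi_\lambda(x_i,F_i(x))|\le2|t|$.

Hence $\Psi_\lambda(x)\le2nt^2\le c_0$. It follows that $e^Tx<r$, so $x$ is a solution. All solutions lie in the bounded set $\mathcal L(c_0)$. ∎

We now come to the main step.

**Theorem 4** *Let $F$ be a continuous P₀-function, let $x^*$ solve NCP($F$), and let $r>\sqrt n\,\|x^*\|$. Then $\Delta_r$ contains a solution of NCP($F$) or a point $x$ with $F(x)>0$.*

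*In particular, if the solution set is nonempty and bounded, then a strictly feasible point exists.*

*Proof.* For $x\in\Delta_r$ we have $\|x\|\ge r/\sqrt n>\|x^*\|$. Hence $x\ne x^*$ and $x^T(x-x^*)>0$. We may therefore define continuous maps on $\Delta_r$ by

$$s(x)=\frac{\bigl(x^TF(x)\bigr)_-}{x^T(x-x^*)},\qquad H(x)=F(x)+s(x)(x-x^*).$$

By construction, $x^TH(x)=(x^TF(x))_+$. Lemma 2(1) yields an $x\in\Delta_r$ with

$$H(x)\ge\frac{\bigl(x^TF(x)\bigr)_+}{r}\,e\ge 0. \tag{1}$$

Suppose that $x^TF(x)<0$. Then $s(x)>0$ and $x^TH(x)=0$, so (1) gives $x_iH_i(x)=0$ for all $i$. Since also $x_i^*F_i(x^*)=0$, every index satisfies

$$\begin{aligned}
(x_i-x_i^*)\bigl(F_i(x)-F_i(x^*)\bigr)+s(x)(x_i-x_i^*)^2
&=(x_i-x_i^*)\bigl(H_i(x)-F_i(x^*)\bigr)\\
&=-x_iF_i(x^*)-x_i^*H_i(x)\ \le\ 0 .
\end{aligned}$$

Thus $(x_i-x_i^*)(F_i(x)-F_i(x^*))<0$ whenever $x_i\ne x_i^*$, contrary to the P₀ property.

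Consequently $x^TF(x)\ge0$, so $s(x)=0$ and $H(x)=F(x)$. By (1), $x$ is a solution if $x^TF(x)=0$, and $F(x)>0$ if $x^TF(x)>0$.

If the solution set is bounded, take $r$ so large that $\Delta_r$ contains no solution. Then $F(x)>0$, and by continuity $x+\delta e$ is strictly feasible for small $\delta>0$. ∎

The term $s(x-x^*)$ is a Tikhonov perturbation centred at $x^*$, a standard device for P₀ problems [3, 11]. Unbounded families of solutions to such perturbed problems appear in the alternative theorems of Smith [13] and of Isac, Bulavski and Kalashnikov [6]. Zhao and Isac [14] and Zhao and Li [15] applied alternatives of that type to interior points and strict feasibility. These works are the closest in spirit to Theorem 4. The simplification here comes from the explicit coefficient $s(x)$, which produces the alternative at a single point of a single simplex.

The equivalence of [1] follows at once.

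**Corollary 5** *For a continuous monotone $F$ and any $\lambda\in(0,1)$, the following are equivalent:*

1. *The solution set of NCP($F$) is nonempty and bounded.*
2. *There is a strictly feasible point.*
3. *Every level set $\mathcal L(c)$, $c\ge0$, is bounded.*

*Proof.* Theorem 4 gives 1 ⇒ 2, Proposition 3(1) gives 2 ⇒ 3, and Proposition 3(2) gives 3 ⇒ 1. ∎

For monotone maps, boundedness of the solution set can also be studied through the theory of maximal monotone operators [12, Theorem 12.51]. He and Ng [5] prove the equivalence of statements 1 and 2 for stably pseudomonotone maps. Neither setting covers general P₀-functions.

## 3 Uniform P-Functions

The map $F$ is a *uniform P-function* if there is a $\mu>0$ such that

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2\qquad\text{for all }x,y.$$

For completeness, we deduce Proposition 8(1) and Theorem 9 of [1] from the same tools. The argument combines two known ideas: the natural residual estimate near the solution, as in Pang [10], and control by a product term far from it, as in Kanzow, Yamashita and Fukushima [7].

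**Theorem 6** *Let $F$ be a continuous uniform P-function. Then NCP($F$) has a unique solution $x^*$, and all the sets $\mathcal L(c)$ are compact. If $F$ is also locally Lipschitz, in particular if it is continuously differentiable, then for some $\tau>0$,*

$$\|x-x^*\|^2\le\tau\,\Psi_\lambda(x)\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* The point $x$ of Lemma 2(2) satisfies

$$\mu\|x\|^2\le\max_i x_i(F_i(x)-F_i(0))\le\|x\|\,\|F(0)\|.$$

For $r>\sqrt n\,\|F(0)\|/\mu$ we therefore have $e^Tx<r$, and this point is a solution. Call it $x^*$.

Now let $x$ be arbitrary, and put $d=\|x-x^*\|$ and $\rho=\kappa\sqrt{2\Psi_\lambda(x)}$. Choose an index $i$ attaining the maximum in the uniform P inequality for $x$ and $x^*$. Write

$$(a,b)=(x_i,F_i(x)),\qquad (a^*,b^*)=(x_i^*,F_i(x^*)),\qquad m=\min\{a,b\}.$$

By Proposition 1, $|m|\le\rho$ and $ab\le\rho+\rho^2$.

Each of the pairs $(a-m,b-m)$ and $(a^*,b^*)$ is nonnegative with product zero. Hence $(a-m-a^*)(b-m-b^*)\le0$. Expanding, and using $m(a+b-m)=ab$, we obtain

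$$\mu d^2\le(a-a^*)(b-b^*)\le m(a-a^*+b-b^*)-m^2=ab-m(a^*+b^*). \tag{2}$$

With $B=\|x^*+F(x^*)\|$, the last expression gives

$$\mu d^2\le(1+B)\rho+\rho^2. \tag{3}$$

This proves that the solution is unique and that the closed sets $\mathcal L(c)$ are bounded.

Finally, let $L$ be a Lipschitz constant of $F$ on the closed unit ball about $x^*$, and put $C=1+\max\{L,B\}$. For $d\le1$, the third expression in (2) is at most $(1+L)\rho d$. Using this when $d\le1$, and (3) when $d\ge1$, we get

$$\mu d^2\le C\rho d+\rho^2 .$$

If $d>\rho$, it follows that $\mu d\le(C+1)\rho$. In all cases, then, $d\le K\rho$ with $K=\max\{1,(C+1)/\mu\}$. The assertion holds with $\tau=2\kappa^2K^2$. ∎
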